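# Deep Safe Incomplete Multi-view Clustering: A Short Proof of Expected Safeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputing missing views can harm a multi-view clustering model. The main theorem of Tang & Liu (2022) states that their bi-level reweighting of imputed samples is safe: with high probability, its expected clustering risk exceeds that of the model trained on the $n_c$ complete samples by at most $O(n_c^{-1/2})$. Their proof passes through three uniform generalization bounds. We give a deterministic proof of a few lines under the same hypotheses. The two models being compared are in fact identical, so the theorem holds on every dataset with no error term. We also show by one example that none of the three hypotheses we use can simply be deleted, and that the first generalization lemma of the original proof is false as stated.

## 1. Introduction

In many clustering problems an object is observed through several views, and some of these views go missing. A common remedy is to impute them and train on everything. A poor imputation can mislead the learner, so one wants a guarantee that the result is at least as good as discarding the incomplete samples.

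Tang & Liu (2022) give such a guarantee for their method, Deep Safe Incomplete Multi-View Clustering (DSIMVC). Its lower level trains a model on complete samples and weighted imputed samples. Its upper level chooses the weights to minimize the loss on the complete samples. Their main result, Theorem 3.4, compares the expected risk of this model with that of the complete-data model. The proof treats each of the three terms of the loss separately, using symmetrization, a reduction for U-statistics, and the inequalities of Khintchine–Kahane and McDiarmid. This raises two questions: (i) is a generalization analysis needed for the comparison, and (ii) which hypotheses make it true?

We show that no such analysis is needed. Zero weights already give the smallest possible upper-level loss, so optimal weights must also produce a minimizer of the complete-data loss. The singleton condition under which DSIMVC is defined says that there is only one such minimizer. The two models therefore coincide, and so do their expected risks. This is the whole proof, and Appendix A.1 writes it out. The remaining results concern the hypotheses and are not used in it.

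## 2. Related Work

Two lines of work bear on our argument: safe learning, and the analysis of bi-level problems.

**Safeness studies in machine learning.** Guo et al. (2020) prove that bi-level reweighting of unlabeled data does not increase the empirical risk on labeled data. Tang & Liu (2022, Theorem 3.3) obtain the analogue for incomplete views by comparing optimal weights with zero weights. That comparison is also the inequality in our proof. Krijthe & Loog (2018) use uniqueness of the supervised minimizer to rule out safe improvement for certain margin-based losses, under a different notion of safeness. The only earlier proof of the present theorem that we know is the original one, and ours departs from it in two ways. First, we combine the zero-weight comparison with uniqueness, which identifies the parameters themselves. Second, we never compare an empirical risk with an expected risk.

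**Bi-level optimization and generalization.** The lower-level singleton condition appears in Franceschi et al. (2018), and Liu et al. (2020) discuss its restrictiveness. The mechanism we use is familiar from model selection: a penalty coefficient tuned on the training loss is driven to zero (Goodfellow et al., 2016, Section 5.3). Our contribution is to observe that this mechanism settles the expected safeness theorem. For the spectral contrastive loss, HaoChen et al. (2021) prove a generalization bound that depends on the Rademacher complexity of the model family. Our example in Section 4, which shows that some such dependence is unavoidable in a uniform bound, adapts the textbook memorizing predictor (Shalev-Shwartz & Ben-David, 2014, Chapter 2).

## 3. Methodology

We fix the notation, recall the bi-level problem with its hypotheses, and then state the results.

### 3.1. Notation and Definition

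Each sample has $m\ge2$ views, and there are $K\ge2$ clusters. The data consist of a set $\mathcal D^c$ of $n_c\geq 2$ complete samples and a set $\mathcal D^e=\{\tilde{\mathbf x}_i\}$ of $n_e\geq 2$ samples whose missing views have been imputed. A model $f$ with parameter $w\in\mathcal W$ maps a view $\mathbf x^p$ to a feature $f_{\mathcal Z}(\mathbf x^p;w)\in\mathbb R^D$ and a probability vector $f_{\mathcal Q}(\mathbf x^p;w)\in\mathbb R^K$.

We write $\widehat{\mathcal L}(w)$ for the empirical clustering risk on $\mathcal D^c$, $\mathcal L(w)$ for the expected clustering risk, and $\ell_i(w)$ for the loss attached to $\tilde{\mathbf x}_i$. The main proof works for arbitrary real-valued functions $\widehat{\mathcal L}$, $\mathcal L$ and $\ell_i$, so their formulas are deferred to Appendix B.

**Definition 3.1** (Safeness, after Tang & Liu, 2022)**.** Let $w^*=\operatorname{argmin}_{w\in\mathcal W}\widehat{\mathcal L}(w)$ be the complete-data model. For a learned parameter $\hat w$, put $\varepsilon=\widehat{\mathcal L}(w^*)-\widehat{\mathcal L}(\hat w)$. We call $\hat w$ *empirically safe* if $\varepsilon\ge0$. We call it *safe in expected risk with constants $c_1,c_2\ge 0$* if, for every $0<\delta<1$, with probability at least $1-\delta$,

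$$
\mathcal L(\hat w)+\varepsilon\;\le\;\mathcal L(w^*)+\frac{c_1}{\sqrt{n_c}}+c_2\sqrt{\frac{\log(12/\delta)}{n_c}}. \tag{1}
$$

### 3.2. Deep Safe Incomplete Multi-view Clustering

A weighting function with parameter $\phi\in\Phi$ gives $\tilde{\mathbf x}_i$ the weight $g_i(\phi)=g(\tilde{\mathbf x}_i;\phi)\ge0$. The lower-level solution set is

$$
\mathcal S(\phi)=\operatorname*{argmin}_{w\in\mathcal W}\Big[\widehat{\mathcal L}(w)+\sum_{i=1}^{n_e}g_i(\phi)\,\ell_i(w)\Big]. \tag{2}
$$

We use three hypotheses, all taken from Tang & Liu (2022).

- **(H1) Lower-level singleton condition.** Each $\mathcal S(\phi)$ has exactly one element, written $w^*(\phi)$. They assume this just before their Eq. (4), which defines the map $w^*(\cdot)$ appearing in their theorem.
- **(H2) Zero weights are available.** Some $\phi'\in\Phi$ satisfies $g_i(\phi')=0$ for all $i$. They treat this as part of the definition of $g$ in their Appendix A.2, and use it again to prove Theorem 3.4 in their Appendix A.3.
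- **(H3) Upper-level optimality.** The parameter $\hat\phi$ minimizes $\widehat{\mathcal L}(w^*(\phi))$ over $\Phi$. This is how their Theorem 3.3 defines $\hat\phi$.

The DSIMVC model is $\hat w=w^*(\hat\phi)$. In this setting, their Theorem 3.4 asserts that if $\|f_{\mathcal Z}\|_\infty\le E$, then Eq. (1) holds with probability at least $1-\delta$ for every $f$ in the model family, with $c_1,c_2$ depending only on $D,E,K,m$.

### 3.3. Theoretical Analysis

Our main result identifies the DSIMVC model exactly.

**Theorem 3.2.** *Under (H1)–(H3), $w^*(\hat\phi)=w^*$. Consequently,*

$$
\varepsilon=0\qquad\text{and}\qquad \mathcal L(w^*(\hat\phi))+\varepsilon=\mathcal L(w^*). \tag{3}
$$

*In particular, Eq. (1) holds deterministically, for every $f$, every $0<\delta<1$ and all $c_1,c_2\ge0$.*

All proofs are in Appendix A. Theorem 3.2 contains Theorems 3.3 and 3.4 of Tang & Liu (2022), the latter with failure probability zero, constants $c_1=c_2=0$, and no bound on the features. It also shows that, at the exact optimum, the imputed samples neither hurt nor help.

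Uniqueness is needed only up to symmetry. Drop (H1), let $w^*$ be any minimizer of $\widehat{\mathcal L}$, and let $(\hat\phi,\hat w)$ minimize $\widehat{\mathcal L}(w)$ subject to $w\in\mathcal S(\phi)$. The pair $(\phi',w^*)$ is feasible, so $\hat w$ again minimizes $\widehat{\mathcal L}$. Eq. (3) therefore holds for $\hat w$ whenever all minimizers of $\widehat{\mathcal L}$ have the same expected risk. This is the case if they differ only by permutations of hidden units or cluster labels.

The implementation of DSIMVC ends $g$ with a sigmoid. Its weights are never exactly zero, but they tend to zero as the output bias tends to $-\infty$. The next theorem covers this variant.

**Theorem 3.3.** *For the losses of Appendix B, suppose that $\|f_{\mathcal Z}\|_\infty\le E$ and that $w^*$ is the unique minimizer of $\widehat{\mathcal L}$. Then Theorem 3.2 remains true with (H2) replaced by $\inf_{\phi\in\Phi}\sum_i g_i(\phi)=0$.*

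## 4. Counterexamples

One might expect a generalization analysis to give more, namely Eq. (1) without uniqueness, without zero weights, or for nearly optimal weights. This section shows that all three extensions are false.

### 4.1. Setup

**Data.** Take $m=K=2$, $D=E=1$ and $n_c\ge3$. Let $C$ consist of $n_c^3$ points on the unit circle in $\mathbb R^2$. Samples are i.i.d., with first view always $(2,0)$ and second view uniform on $C$. Every incomplete sample lacks its second view. As in DSIMVC, this view is imputed by averaging the second views of $k=3$ complete neighbors. It will not matter which three are chosen.

**Models.** Fix $a\in[0,1/4]$. The set $\mathcal W$ contains a parameter $w_0$ and one parameter $w_T$ for each $T\subset C$ with $|T|=n_c$. Every model has $f_{\mathcal Q}\equiv(1/2,1/2)$ and gives the first view the feature $1$. On a second view $u$,

$$
f_{\mathcal Z}(u;w_0)=\begin{cases}1,&u\in C,\\0,&u\notin C,\end{cases}
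\qquad
f_{\mathcal Z}(u;w_T)=\begin{cases}1-\sqrt a,&u\in T,\\0,&u\in C\setminus T,\\1,&u\notin C.\end{cases}
$$

Only finitely many inputs can occur, so ReLU networks can realize these models. The family depends on $n_c$, which is allowed because $c_1,c_2$ may depend only on $D,E,K,m$.

**Weights.** Every imputed sample has the same weight $g_i(\phi)=\phi$, where $\phi\in\Phi\subset[0,1]$.

### 4.2. Results

**Theorem 4.1.** *With probability at least $1-1/n_c$, the parameter $w^*=w_0$ minimizes $\widehat{\mathcal L}$, the set $\mathcal S(1)$ has a single element $\hat w$, and*

$$
\mathcal L(\hat w)+\varepsilon-\mathcal L(w^*)=\mathcal L(\hat w)-\widehat{\mathcal L}(\hat w)=(1-a)(1-n_c^{-2})\ge\tfrac23. \tag{4}
$$

*On the same event, the choice $\hat\phi=1$ has the following properties.*

1. *If $a=0$ and $\Phi=\{0,1\}$, then (H2) and (H3) hold, and (H1) fails only at $\phi=0$.*
2. *If $a=1/4$ and $\Phi=[1/2,1]$, then (H1) and (H3) hold, and (H2) fails.*
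3. *If $a>0$ and $\Phi=\{0,1\}$, then (H1) and (H2) hold, and $\hat\phi$ misses the upper-level minimum by only $a$.*

For $\delta=1/2$ and any fixed $c_1,c_2$, the error term in Eq. (1) is below $2/3$ once $n_c$ is large. In each of the three cases, Eq. (1) then fails with probability greater than $\delta$.

**Consequence for the original proof.** Lemma A.1 of Tang & Liu (2022) bounds the generalization gap of the feature loss by $O(n_c^{-1/2})$, uniformly over any family with bounded features. The gap in Eq. (4) comes entirely from that loss, so the lemma is false as stated. Its proof bounds a Rademacher average using the Khintchine–Kahane inequality. This gives the order $n_c^{-1/2}$ for one fixed function, but not for a supremum over a family. Their theorem is nevertheless true, by Theorem 3.2.

## 5. Conclusion

The expected safeness theorem for DSIMVC follows from one comparison and the uniqueness of a minimizer, and it holds with equality. Like the original statement, this result concerns exact solutions of the bi-level problem and says nothing about the iterates of the training algorithm. Theorem 4.1 shows that a guarantee for approximate solutions needs a further ingredient, such as a bound on the capacity of the model family.

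## References

Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. Bilevel programming for hyperparameter optimization and meta-learning. In *International Conference on Machine Learning*, pp. 1568–1577, 2018.

Goodfellow, I., Bengio, Y., and Courville, A. *Deep Learning*. MIT Press, 2016.

Guo, L.-Z., Zhang, Z.-Y., Jiang, Y., Li, Y.-F., and Zhou, Z.-H. Safe deep semi-supervised learning for unseen-class unlabeled data. In *International Conference on Machine Learning*, pp. 3897–3906, 2020.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *Advances in Neural Information Processing Systems*, pp. 5000–5011, 2021.

Krijthe, J. H. and Loog, M. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1612.08875.

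Liu, R., Mu, P., Yuan, X., Zeng, S., and Zhang, J. A generic first-order algorithmic framework for bi-level programming beyond lower-level singleton. In *International Conference on Machine Learning*, 2020. arXiv:2006.04045.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Tang, H. and Liu, Y. Deep safe incomplete multi-view clustering: Theorem and algorithm. In *International Conference on Machine Learning*, PMLR 162, pp. 21090–21110, 2022.

## A. Proofs

### A.1. Proof of Theorem 3.2

*Proof.* By (H2), the objective in Eq. (2) at $\phi'$ is $\widehat{\mathcal L}$ itself. By (H1), $\widehat{\mathcal L}$ therefore has exactly one minimizer, $w^*=w^*(\phi')$. By (H3),

$$
\widehat{\mathcal L}(w^*(\hat\phi))\le\widehat{\mathcal L}(w^*(\phi'))=\min_{w\in\mathcal W}\widehat{\mathcal L}(w).
$$

Thus $w^*(\hat\phi)$ minimizes $\widehat{\mathcal L}$, and so $w^*(\hat\phi)=w^*$. Equal parameters have equal empirical risks and equal expected risks, which gives Eq. (3). Eq. (1) follows because its error term is nonnegative. ∎

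### A.2. Proof of Theorem 3.3

*Proof.* Consider the formulas of Appendix B on $\mathcal D^e$. Each inner product of features is at most $DE^2$ in absolute value. Each logarithm in $\mathcal L_C$ is at most $n_e+\log(K-1)$ in absolute value. Each summand of $\mathcal L_R$ lies in $[-1/e,0]$. Hence there is a finite $B$ with $|\ell_i(w)|\le B$ for all $i$ and $w$.

For any $\phi$, apply (H3) and then compare $w^*(\phi)$ with $w^*$ in Eq. (2):

$$
\widehat{\mathcal L}(w^*(\hat\phi))\le\widehat{\mathcal L}(w^*(\phi))\le\widehat{\mathcal L}(w^*)+2B\sum_i g_i(\phi).
$$

Taking the infimum over $\phi$ shows that $w^*(\hat\phi)$ minimizes $\widehat{\mathcal L}$. By uniqueness it equals $w^*$, and Eqs. (3) and (1) follow as before. ∎

### A.3. Proof of Theorem 4.1

*Proof.* The second views of the complete samples are distinct with probability at least $1-\binom{n_c}{2}/n_c^3\ge1-1/n_c$. We work on this event and let $T_0$ be the set of these views. An average of three distinct points of a circle lies strictly inside it, so no imputed view belongs to $C$.

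Since $K=2$ and $f_{\mathcal Q}\equiv(1/2,1/2)$, every model has $\mathcal L_C=0$ and $\mathcal L_R=-2\log2$, in both the empirical and the expected risk. The first view has feature $1$. If $N$ samples have second-view features $z_1,\dots,z_N$, their feature loss is therefore

$$
-\frac2N\sum_i z_i+\frac1{N(N-1)}\sum_i\sum_{j\ne i}z_j^2=\frac1N\sum_i(1-z_i)^2-1.
$$

Up to additive constants, $\widehat{\mathcal L}(w)$, $\sum_i\ell_i(w)$ and $\mathcal L(w)$ are thus the means of $(1-f_{\mathcal Z}(u;w))^2$ over $T_0$, over the imputed views, and over $C$, respectively. The constants do not depend on $w$, and those of $\widehat{\mathcal L}$ and $\mathcal L$ agree. Omitting them gives:

| | $\widehat{\mathcal L}$ | $\sum_i\ell_i$ | $\mathcal L$ |
|---|---|---|---|
| $w_0$ | $0$ | $1$ | $0$ |
| $w_T$ | $1-(1-a)\lvert T\cap T_0\rvert/n_c$ | $0$ | $1-(1-a)/n_c^2$ |

So $w_0$ minimizes $\widehat{\mathcal L}$. The lower-level objective equals $\phi$ at $w_0$, equals $a$ at $w_{T_0}$, and exceeds $a$ at every other $w_T$. Hence

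$$
\mathcal S(\phi)=\begin{cases}\{w_0\},&\phi<a,\\ \{w_0,w_{T_0}\},&\phi=a,\\ \{w_{T_0}\},&\phi>a.\end{cases}
$$

In particular, $\hat w=w_{T_0}$ and $\varepsilon=-a$. The table now gives the equalities in Eq. (4), and $(1-a)(1-n_c^{-2})\ge\frac34\cdot\frac89=\frac23$.

Finally, (H1) holds exactly when $a\notin\Phi$, and (H2) holds exactly when $0\in\Phi$. The upper-level value is $0$ at $w_0$ and $a$ at $w_{T_0}$. It is therefore constant over $\Phi$ in cases 1 and 2, however the tie in case 1 is broken. In case 3, the value at $\hat\phi=1$ exceeds the minimum by $a$. ∎

## B. The Clustering Loss

We record the loss of Tang & Liu (2022), which is used only in Theorems 3.3 and 4.1. For a set of $N$ samples, let $\mathbf z_i^p=f_{\mathcal Z}(\mathbf x_i^p;w)$. Let $\mathcal Q_j^p\in[0,1]^N$ list the probabilities of cluster $j$ in view $p$, and let $\bar{\mathcal Q}_j^p$ be their mean. With $0\log0=0$, define

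$$
r_i=\sum_{p<q}\Big[-\frac2N\,\mathbf z_i^{p\top}\mathbf z_i^q+\frac1{N(N-1)}\sum_{j\ne i}\big(\mathbf z_i^{p\top}\mathbf z_j^q\big)^2\Big],
$$

$$
\mathcal L_C=-\frac1K\sum_{p<q}\sum_{j=1}^K\sum_{v\in\{p,q\}}\log\frac{\exp(\mathcal Q_j^{p\top}\mathcal Q_j^q)}{\sum_{s\ne j}\exp(\mathcal Q_j^{v\top}\mathcal Q_s^v)},
\qquad
\mathcal L_R=\sum_{p=1}^m\sum_{j=1}^K\bar{\mathcal Q}_j^p\log\bar{\mathcal Q}_j^p.
$$

The feature loss is $\sum_i r_i$. The empirical risk is $\widehat{\mathcal L}=\sum_i r_i+\mathcal L_C+\mathcal L_R$, evaluated on $\mathcal D^c$. The loss of an imputed sample is $\ell_i=r_i+\mathcal L_C+\mathcal L_R$, evaluated on $\mathcal D^e$. The expected risk $\mathcal L$ is obtained from $\widehat{\mathcal L}$ by replacing the sample averages, and the inner products of the vectors $\mathcal Q_j^p$, with the corresponding expectations.

In their appendix, Tang and Liu use a variant of $\mathcal L_C$ that keeps only the term $v=p$ and divides by $N$. All of our results hold under either convention.
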